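# The Computational Price of Causal Decomposition in Fair Logistic Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A disparity between two groups can be split into counterfactual direct, indirect, and spurious effects. Chen et al. (2026) showed that logistic bandits can be learned under constraints on all three, with regret and violation $\widetilde O(T^{2/3})$ however many decisions there are. Their algorithm inspects every decision. We determine what is achievable without this enumeration when features are affine in a $k$-dimensional decision.

On the hypercube, enumeration is essentially necessary for polynomially sublinear violation, assuming randomized SETH. Assuming randomized Gap-ETH and Euclidean normalization, the best bound on regret and violation that a polynomial-time learner can guarantee in all dimensions has order $T/\log T$. Under $\ell_p$ normalization, $2\le p\le\infty$, it has order $T/(\log T)^{2/p}$. For convex decision sets accessed through convex programs, the same rates hold unconditionally, and in fixed dimension the rate $T^{2/3}$ takes $T^{k/6\pm O(1)}$ programs. The upper bounds assume feasibility, known context statistics, and covariate diversity. The lower bounds hold even when the reward parameter is known and every decision has zero total disparity.

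## 1. Introduction

Causal fairness analysis asks through which mechanisms a protected attribute affects an outcome. The counterfactual direct, indirect, and spurious effects (Ctf-DE, Ctf-IE, Ctf-SE) decompose the total variation (TV) between two groups (Plečko & Bareinboim, 2024). They can reveal discrimination that both TV and the conditional average treatment effect (CATE) miss.

Chen et al. (2026) recently made these effects the constraints of a contextual bandit. Their guarantees for logistic rewards do not depend on the number of decisions $|\mathcal D|$, and their cost per round does not grow with time. That cost is, however, linear in $|\mathcal D|$. Without constraints such a cost is avoidable, since the best decision maximizes a linear function of the features. A decomposed effect instead averages sigmoids over many contexts. As a function of the decision, it is a neural network with one hidden layer.

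We show that this changes the achievable rate. Our contributions, for features affine in the decision, are as follows.

1. We prove lower bounds for computationally bounded learners. Under SETH, the linear cost in $|\mathcal D|$ cannot be improved by a power (Theorem 1). Under Gap-ETH, polynomial-time learners incur regret or violation $\Omega(T/(\log T)^{2/p})$ for infinitely many $T$, even given a strictly fair decision (Theorem 2). An unconditional bound holds for learners that solve convex programs (Theorem 3).
2. For $p<\infty$, we give a polynomial-time algorithm with regret $\widetilde O(\sqrt T)$ whose violation matches these bounds up to a constant factor (Theorem 4 and Corollary 1).

**Table 1.** Guarantees for logistic bandits. Here $I$ is the input, $b$ is a large constant, and the statistical parameters are fixed. Rates refer to the larger of regret and violation unless stated otherwise.

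| Decisions | Result | Computation | Rate | Hypothesis |
|---|---|---|---|---|
| Finite | Chen et al. (2026) | $\lvert\mathcal D\rvert\cdot\mathrm{poly}$ | $\widetilde O(T^{2/3})$ | none |
| Finite, one pointwise effect | Huh et al. (2026) | unrestricted | $\widetilde\Theta(T^{2/3})$ | none |
| Hypercube | Thm. 1 | $\lvert\mathcal D\rvert^{1-\eta}\cdot\mathrm{poly}$ | violation $T^{1-\eta}$ impossible | SETH |
| Hypercube | Thm. 2, Cor. 1 | $(T\lvert I\rvert)^b$ | $\Theta(T/(b\log T)^{2/p})$ | Gap-ETH |
| Convex | Thm. 3, Cor. 1 | $T^b$ programs | $\Theta(T/(b\log T)^{2/p})$ | none |
| Convex, fixed $k$ | Thm. 3, Cor. 1 | $T^{k/6\pm O(1)}$ programs, necessary and sufficient | $\widetilde O(T^{2/3})$ | none |

### 1.1. Related Works

Counterfactual fairness in bandits was introduced by Huang et al. (2022) and studied with logistic rewards by Chen et al. (2025). The closest lower bound is that of Huh et al. (2026). They prove that $T^{2/3}$ is the statistical minimax rate when the constraint compares one factual context with one counterfactual context. Their algorithms also screen every decision. Our lower bounds are nearly linear in $T$ and concern computation.

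Pacchiano et al. (2024) ask for tractable algorithms for constrained nonlinear bandits. Brukhim et al. (2025) and Kosoy & Pathak (2026) prove hardness for other bandit models. Udell & Boyd (2013) show that maximizing sums of sigmoidal functions is NP-hard. Goel et al. (2021) find a tight exponential dependence on accuracy for training a ReLU, where the variables are weights rather than inputs.

Several of our techniques are borrowed. The oracle bound hides a spike in a convex body, as in norm maximization (Brieden et al., 2001), and uses the level-set pigeonhole argument of Behrend (1946). The algorithm combines subspace enumeration (Vavasis, 1992; Arora et al., 2010), randomized iterated rounding (Bansal, 2019), and the $\ell_1$ confidence sets of Dani et al. (2008). Its exploration phase and optimistic constraints follow Chen et al. (2026).

**Preliminaries.** Fix $p\in[2,\infty]$, rational or infinite, with dual exponent $q$ and unit ball $\mathbb B_p\subset\mathbb R^k$. Fix an integer $S\ge4$. The logistic function $\sigma(z)=1/(1+e^{-z})$ satisfies $0<\sigma'\le\frac14$ and $|\sigma''|\le\frac1{10}$. We also use that $\sigma'\ge\frac1{23}$ on $[-3,3]$, that $\sigma''\ge\frac1{16}$ on $[-2,-\frac74]$, and that $\sigma(-1)-\sigma(-\frac74)\ge0.12$.

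## 2. Problem Formulation

### 2.1. Causally-Fair Logistic Bandits

In round $t$, the learner sees an i.i.d. context $X_t=(A_t,W_t,M_t)$ from a finite set $\mathcal X$. It consists of a binary protected attribute, a confounder, and a mediator. The learner chooses $d_t\in\mathcal D$ and receives a Bernoulli reward with mean $\mu(X_t,d_t)$, where $\mu(x,d)=\sigma(f(x,d)^\top\theta_*)$. The feature map $f$ takes values in $\mathbb R^n$ and is known.

For a group $a$ and $a'=1-a$, define four laws on $\mathcal X$, each supported on one group:

$$
\begin{aligned}
\rho_{a,0}(a,w,m)&=\mathbb P(m|a,w)\mathbb P(w|a), &\rho_{a,1}(a',w,m)&=\mathbb P(m|a,w)\mathbb P(w|a),\\
\rho_{a,2}(a',w,m)&=\mathbb P(m|a',w)\mathbb P(w|a), &\rho_{a,3}(a',w,m)&=\mathbb P(m|a',w)\mathbb P(w|a').
\end{aligned}
$$

Up to sign, the Ctf-DE, Ctf-IE, and Ctf-SE constrained by Chen et al. (2026) are

$$
\Delta_a^{(i)}(d;\theta)=\sum_x(\rho_{a,i}-\rho_{a,i-1})(x)\,\sigma(f(x,d)^\top\theta),\qquad i=1,2,3.
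$$

We omit $\theta$ when it equals $\theta_*$. The three effects sum to TV. The CATE is $\mu((a',w,m),d)-\mu((a,w,m),d)$.

A distribution $\pi$ on $\mathcal D$ is *fair for $a$* if $\mathbb E_\pi|\Delta_a^{(i)}(d)|\le c_i$ for all $i$, where the $c_i$ are given thresholds. The regret and violation are

$$
\mathcal R(T)=\mathbb E\sum_{t=1}^T\Big[\max_{\pi\text{ fair for }A_t}\mathbb E_\pi\mu(X_t,d)-\mu(X_t,d_t)\Big],\qquad
\mathcal V(T)=\max_i\mathbb E\sum_{t=1}^T\Big[|\Delta^{(i)}_{A_t}(d_t)|-c_i\Big].
$$

**Assumption 1 (Feasibility and Context Statistics).** Each group has a fair policy, and the context law is known.

**Assumption 2 (Bounded Affine Features).** The set $\mathcal D\subseteq\mathbb B_p$ is compact, and $f(x,d)=\phi_x+\Phi_xd$ with $\|\Phi_xv\|_2\le\|v\|_p$ for all $v$. Moreover, $\|f\|_2\le1$ on $\mathcal X\times\mathcal D$ and $\|\theta_*\|_2\le S$.

**Assumption 3 (Covariate Diversity).** The learner can sample from a law $\nu$ on $\mathcal D$ with $\mathbb E_{X,\,d\sim\nu}[ff^\top]\succeq\gamma I_n$, for a known $\gamma>0$. For finite $\mathcal D$, the law $\nu$ is uniform.

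As usual, $\kappa$ is the maximum of $1/\sigma'(f(x,d)^\top\theta)$ over $x$, $d\in\mathcal D$, and $\|\theta\|_2\le S$. For finite $\mathcal D$, our setting is a special case of Section 4 of Chen et al. (2026).

### 2.2. Computationally Bounded Learning

**Example 1 (Configurable Recommendations).** A job platform decides which of $k$ options to include in an offer. Its click model contains interactions between options and user attributes. The model has a short description, but there are $2^k$ decisions.

We study two models. In both, the learner may be randomized and knows $T$.

**Definition 1 (Hypercube Model).** Here $\mathcal D=\{0,k^{-1/p}\}^k$, identified with bit vectors. The input $I$ lists the context law, the thresholds, and the coefficients of $f$ as a function of the bits. These numbers are rational. The cost is the total running time.

**Definition 2 (Convex Oracle Model).** Here $\mathcal D$ is convex and is accessed through an oracle. Given a lower semicontinuous convex $F:\mathbb R^k\to\mathbb R\cup\{+\infty\}$, the oracle returns some minimizer of $F$ on $\mathcal D$. The cost is the total number of calls. The learner must play in $\mathcal D$ almost surely.

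This oracle covers linear optimization, projection, and membership tests. Our running-time upper bounds count arithmetic operations. They treat elementary functions, singular value decompositions, and linear programs as polynomial-time primitives, without tracking rounding errors.

The hypercube lower bounds use two standard hypotheses, both for bounded-error randomized algorithms.

* **SETH** (Impagliazzo & Paturi, 2001). For every $\eta>0$ there is an $r$ such that $r$-SAT on $k$ variables cannot be decided in time $2^{(1-\eta)k}\mathrm{poly}(k)$.
* **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017). There are $\eta_0,\delta_0,C_0>0$ for which the following cannot be done in time $O(2^{\delta_0N})$. Given a 3-CNF with $N$ variables and at most $C_0N$ clauses, distinguish the case where it is satisfiable from the case where every assignment falsifies at least an $\eta_0$ fraction of the clauses.

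## 3. Lower Bounds under Counterfactual Fairness Constraints

### 3.1. Hard Instances

**Definition 3 (Benign Instance).** An instance is *benign* if it satisfies Assumptions 1–3 with $n=1$, $\kappa\le23$, and $\gamma\ge S^{-2}$, the parameter $\theta_*=S$ is known, and every decision has zero CATE and zero TV.

On benign hypercube instances, Theorem 2 of Chen et al. (2026), with exploration length $T^{2/3}$, gives $\mathcal R,\mathcal V=\widetilde O(T^{2/3})$. Their linear program has four constraints besides nonnegativity. Their algorithm therefore runs in time $|\mathcal D|\,\mathrm{poly}(T,|I|)$ (Megiddo, 1984).

All our constructions use the same causal model. The attribute $A$ is a uniform bit. The confounder $W$ is a bit equal to $A$ with probability $3/4$. The mediator is $M=(B,J)$. Given $(A,W)$, the bit $B$ equals $A\oplus W$ with probability $3/4$. The index $J$ is independent of $(A,W,B)$. We set $\theta_*=S$ and $f=\ell_B(J,d)/S$ for logits $\ell_0,\ell_1$ to be chosen.

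**Proposition 1.** Suppose the logits are affine in $d$, have gradients of $\ell_q$ norm at most $S$, and have absolute values in $[1,3]$ on $\mathcal D$. Then, for both groups,

$$
\Delta_a^{(1)}=0,\qquad |\Delta_a^{(2)}|=|\Delta_a^{(3)}|=\tfrac14|\Gamma|,\qquad
\Gamma(d):=\mathbb E_J[\sigma(\ell_0(J,d))-\sigma(\ell_1(J,d))].
$$

The instance is benign whenever it is feasible.

The next construction adds a strictly fair decision. Suppose an affine map $d\mapsto(\lambda,y)$ sends $\mathcal D$ onto a product $\mathcal L\times\mathcal Y$, where $\{0,1\}\subseteq\mathcal L\subseteq[0,1]$. Given affine functions $\psi_j:\mathcal Y\to[0,\frac14]$, put

$$
\ell_0=-3+2\lambda,\qquad \ell_1=-3+\lambda+\psi_J(y),\qquad g(s)=\sigma(s-2),\qquad G(y)=\mathbb E_J\,g(\psi_J(y)). \tag{1}
$$

**Proposition 2.** Suppose every $\psi_j$ has a maximizer $y\in\mathcal Y$ with $G(y)\ge g_*$. Set all thresholds to $(\sigma(-1)-g_*)/4$. Then decisions with $\lambda=0$ satisfy every constraint with margin $1/80$, and every learner has

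$$
\mathcal V(T)+4\mathcal R(T)\ge\frac14\sum_{t=1}^T\mathbb E[g_*-G(y_t)]. \tag{2}
$$

If $\lambda$ is replaced by $1$ in the logits, then (2) holds without the regret term.

### 3.2. Regret and Constraint Violations Bounds

**Theorem 1.** Assume SETH and let $\eta\in(0,1)$. No learner with running time $|\mathcal D|^{1-\eta}\mathrm{poly}(T,|I|)$ guarantees $\mathcal V(T)\le\mathrm{poly}(|I|)\,T^{1-\eta}$ on all benign hypercube instances.

**Theorem 2.** Assume Gap-ETH. There is $c>0$, depending only on its constants, with the following property. Let $b\ge1$ be an integer, and let a learner run in time $O((T|I|)^b)$. For infinitely many $T$, there is a benign hypercube instance on which

$$
\mathcal V(T)+4\mathcal R(T)\ge c\,T\min\Big\{1,\frac{S^2}{(b\log T)^{2/p}}\Big\}.
$$

The instance has $k,|\mathcal X|=O(b\log T)$, and the decision $0$ is fair with margin $1/80$.

**Theorem 3.** Let a learner make at most $Q\ge2$ oracle calls. Each bound below holds on some benign convex instance in which the decision $0$ is fair with margin $1/80$.

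1. In some dimension $k=O(\log Q)$, we have $\mathcal V(T)+4\mathcal R(T)\ge c\,T\min\{1,S^2(\log Q)^{-2/p}\}$, for an absolute constant $c>0$.
2. In every dimension $k\ge5$, we have $\mathcal V(T)+4\mathcal R(T)\ge c_k\,T\,Q^{-2/(k-4)}$, where $c_k>0$ depends only on $k$.

The proofs are in Appendix A.

**Remark 1.** (i) Every bounded affine feature map on $\{0,1\}^k$ satisfies Assumption 2 with $p=\infty$, after rescaling $f$ and $\theta_*$. Under the boundedness assumption of Chen et al. (2026) alone, Theorem 2 therefore gives a linear lower bound. (ii) By the last part of Proposition 2, Theorems 2 and 3 also hold for $\mathcal V(T)$ alone, whatever the regret, if the strictly fair decision is dropped.

## 4. A Matching Algorithm

### 4.1. Efficient Planning

The planner divides decisions into cells on which the effects are nearly affine. Cells of radius about $\sqrt\varepsilon$ suffice for accuracy $\varepsilon$, and their number can be bounded independently of $k$. For $\varepsilon\in(0,1]$, define

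$$
H=(4S^2/\varepsilon)^{p/2},\qquad L=64\,\varepsilon^{-3}\min\{e^{3H},\,(300S^2/\varepsilon)^{k/2}\},
$$

with $H=\infty$ if $p=\infty$. Fix a group $a$ and a vector $\hat\theta$ with $\|\hat\theta\|_2\le S$. Write $\hat\Delta_i(d)=\Delta^{(i)}_a(d;\hat\theta)$.

**Proposition 3.** Under Assumption 2, one can construct at most $L$ polyhedra $P_s$ covering $\mathbb B_p$, with labels $e_{s,i}$, such that $\big||\hat\Delta_i(d)|-e_{s,i}\big|\le\varepsilon$ on $P_s\cap\mathbb B_p$ for all $i$. This takes $L\cdot\mathrm{poly}(k,n,|\mathcal X|)$ operations.

**Proposition 4.** Under Assumption 2, let $\Psi$ be a maximum of $2n$ affine functions. Suppose the set $\Pi'$ of policies with $\mathbb E|\hat\Delta_i|\le c_i'$ for all $i$ is nonempty. One can sample from a policy $\pi$ satisfying

$$
\mathbb E_\pi\sigma(\Psi(d))\ge\max_{\pi'\in\Pi'}\mathbb E_{\pi'}\sigma(\Psi(d)),\qquad \mathbb E_\pi|\hat\Delta_i(d)|\le c_i'+4\varepsilon\quad(i=1,2,3).
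$$

In the oracle model this takes at most $2nL$ calls. On the hypercube, for $p<\infty$, it takes time $2^{O(H)}\mathrm{poly}(|I|)$.

### 4.2. Regret and Constraint Violations Bounds

Let $f_t=f(X_t,d_t)$ and $\Sigma_t=I_n+\sum_{s<t}f_sf_s^\top$. We use the estimator $\hat\theta_t$ and radius $\beta=O(S^2\sqrt{\kappa n\log T})$ of Lemma 2 in Appendix C.

**Algorithm 1** (accuracy $\varepsilon$, exploration length $T_0$)

1. For $t\le T_0$, play $d_t\sim\nu$.
2. Set $\hat\theta=\hat\theta_{T_0+1}$ and $\xi=\beta/\sqrt{2\gamma T_0}$.
3. For $t>T_0$, observe $X_t$ and form
$$\Psi_t(d)=f(X_t,d)^\top\hat\theta_t+\sqrt n\,\beta\,\|\Sigma_t^{-1/2}f(X_t,d)\|_\infty .$$
Apply Proposition 4 to $\hat\theta$, $A_t$, and $\Psi_t$, with $c_i'=c_i+\xi$. Sample $d_t$ from the resulting policy $\pi_t$. If the planner finds no policy, use $\nu$.

**Theorem 4.** Under Assumptions 1–3, if $8\gamma^{-1}\log(nT)\le T_0<T$, Algorithm 1 satisfies

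$$
\mathcal R(T)\le T_0+2+n\beta\sqrt{T\log(1+T)},\qquad
\mathcal V(T)\le T_0+2+\beta T\sqrt{\frac2{\gamma T_0}}+4\varepsilon T .
$$

**Corollary 1.** Under Assumptions 1–3, fix $n,\kappa,\gamma,S,p$ and let $T\to\infty$.

1. Let $p<\infty$, and fix $b$ above an absolute constant. Using time $O((T|I|)^b)$ on the hypercube, or $T^b$ oracle calls, Algorithm 1 achieves in every dimension
$$\mathcal R(T)=\widetilde O(\sqrt T),\qquad \mathcal V(T)=O\big(S^2T(b\log T)^{-2/p}\big).$$
2. For fixed $k$, it achieves $\mathcal R(T),\mathcal V(T)=\widetilde O(T^{2/3})$ with $O(T^{k/6+2})$ oracle calls.

The proofs are in Appendix B.

**Remark 2.** (i) Part 1 matches Theorems 2 and 3 in $T$, $b$, and $S$. For part 2, Theorem 3 shows that $T^{(k-4)/6-o(1)}$ calls are necessary. (ii) Our regret bound has worse dependence on $n$, $\kappa$, and $S$ than that of Chen et al. (2026).

**Remark 3.** A CATE constraint involves only two contexts. The matrix $U$ in the proof of Proposition 3 then has two rows, so $O(S^2\varepsilon^{-2})$ polyhedra suffice for any $k$ and $p$. Building them for each arriving context gives regret and violation $\widetilde O(T^{2/3})$ with $O(T^{5/3})$ oracle calls. The barrier in Theorem 3 thus comes from the averaging over contexts in the decomposed effects.

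## 5. Conclusion

With affine features and large decision sets, computation determines how well decomposed fairness constraints can be met. Under Euclidean normalization, the statistical rate $T^{2/3}$ becomes $T/\log T$ at polynomial cost. This holds under Gap-ETH on the hypercube and unconditionally in the convex oracle model. The rate for particular convex sets, such as the Euclidean ball itself, remains open. So does the additive constant in the exponent $k/6$.

## A. Proof for Section 3

### A.1. Hard Instances

*Proof of Proposition 1.* The reward depends on the context only through $(B,J)$, so the CATE is zero. Under $\rho_{a,0},\dots,\rho_{a,3}$, the probability of $B=0$ is $\frac58,\frac58,\frac38,\frac58$, respectively. The index $J$ is independent of $B$ and has the same law in all four cases. The three effects are therefore $0$, $-\Gamma/4$, and $\Gamma/4$, and TV is zero.

The gradient bound and $|f|\le3/S$ give Assumption 2. Since $|f|\ge1/S$, Assumption 3 holds with $\gamma=S^{-2}$ for any $\nu$. Finally, $|f\theta|\le3$ for $|\theta|\le S$, so $\kappa\le23$. ∎

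*Proof of Proposition 2.* Since $g_*\le\sigma(-7/4)$, the thresholds are at least $0.03$. When $\lambda=0$, we have $|\Gamma|/4\le1/64$. The margin is thus at least $0.03-1/64>1/80$.

For each $j$, take a maximizer $y$ of $\psi_j$ with $G(y)\ge g_*$. The decision $(1,y)$ has $0\le\Gamma\le4c_2$, so it is fair. It also maximizes the unconstrained reward in every context with $J=j$. As $\sigma'\ge1/23$ on the range of the logits, playing any $(\lambda,y)$ costs regret at least $(1-\lambda)/23$.

On the other hand, $\Gamma(\lambda,y)\ge\sigma(-1)-(1-\lambda)/2-G(y)$. Hence

$$
|\Delta^{(2)}_a|-c_2\ge\frac{g_*-G(y)}4-\frac{1-\lambda}8 .
$$

Adding four times the regret removes the last term, and summing over rounds gives (2). If $\lambda$ is replaced by $1$, that term is absent. ∎

### A.2. Hypercube Model

Both reductions simulate the learner and stop it if it exceeds its time bound. Each round is sampled to total variation accuracy $T^{-2}$, which changes any probability by at most $1/T$.

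*Proof of Theorem 1.* Fix $r$, and take an $r$-CNF with $k$ variables and $N=\mathrm{poly}(k)$ clauses. For a bit vector $y$, let $s_C(y)$ count the true literals of clause $C$. Let $u(y)$ count the falsified clauses.

**Step 1: representing a clause by sigmoids.** Put $h=1/(rk)$. For $i,s\in\{0,\dots,r\}$,

$$
\sigma(1+i/r+hs)=\frac{x_i}{x_i+z_s},\qquad x_i=e^{1+i/r},\quad z_s=e^{-hs}.
$$

By Cauchy's determinant formula, the determinant of this matrix has absolute value

$$
\prod_i x_i\cdot\frac{\prod_{i<j}|x_i-x_j|\,|z_i-z_j|}{\prod_{i,s}(x_i+z_s)}=\Omega_r\big(h^{r(r+1)/2}\big).
$$

Cramer's rule gives a vector $\alpha$ with $1\le\|\alpha\|_1\le\mathrm{poly}(k)$ and

$$
\sum_i\alpha_i\,\sigma(1+i/r+hs)=\mathbf 1\{s=0\},\qquad s=0,\dots,r.
$$

Let $\zeta=1/(N\|\alpha\|_1)$. In polynomial time, compute a rational vector $\bar\alpha$ with $\|\bar\alpha\|_1=1$ and $\big\|\bar\alpha-\alpha/\|\alpha\|_1\big\|_1\le\zeta/8$.

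**Step 2: the instance.** Let $J=(C,i)$ with probability $|\bar\alpha_i|/N$, and set

$$
\ell_0=\operatorname{sign}(\bar\alpha_i)\,(1+i/r+hs_C(y)),\qquad \ell_1=-3 .
$$

The gradients in $d=k^{-1/p}y$ have norm at most $hrk^{1/p}\le1$, so Proposition 1 applies. We have $\Gamma\ge0$ because $\ell_0\ge-3$. Using $\sigma(-z)=1-\sigma(z)$,

$$
|\Gamma(y)-\Gamma_0-\zeta u(y)|\le\zeta/8,\qquad \Gamma_0:=\sum_{i:\,\bar\alpha_i<0}|\bar\alpha_i|-\sigma(-3).
$$

Choose equal rational thresholds with $4c_i\in[\Gamma_0+\zeta/8,\,\Gamma_0+\zeta/4]$. Satisfying assignments are then fair, and

$$
\mathcal V(T)\ge\frac\zeta4\sum_t\Big(\mathbb E\,u(y_t)-\frac38\Big).
$$

**Step 3: deciding satisfiability.** If the formula is satisfiable, the instance is benign. For a large enough $T=\mathrm{poly}(k)$, the assumed guarantee gives $\mathcal V(T)\le\zeta T/32$. The average of $\mathbb E\,u(y_t)$ is then at most $1/2$. So the learner plays a satisfying assignment with probability at least $1/2$.

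Checking the assignments played in a few independent simulations decides $r$-SAT in time $2^{(1-\eta)k}\mathrm{poly}(k)$. This holds for every $r$, contradicting SETH. ∎

*Proof of Theorem 2.* Take a 3-CNF on $N$ variables as in Gap-ETH.

**Step 1: not-all-equal constraints.** We use the standard reduction to not-all-equal (NAE) constraints. Add one variable $z$ and a variable $s_C$ for each clause. Replace $C=u_1\vee u_2\vee u_3$ by $\mathrm{NAE}(u_1,u_2,s_C)$ and $\mathrm{NAE}(\neg s_C,u_3,z)$. When $z=0$, some value of $s_C$ satisfies both exactly when $C$ holds. Complementing all variables preserves NAE constraints, so assuming $z=0$ loses nothing.

Take $\lceil32/\eta_0\rceil$ disjoint copies of this system. Let $k/2=O(N)$ be the total number of variables, and let $\varphi(y)$ be the fraction of violated constraints. In the unsatisfiable case, $\varphi\ge\eta_0/2$ everywhere. In the satisfiable case, some $y$ has $\varphi(y)=0$, and any change to one copy leaves $\varphi\le\eta_0/32$.

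**Step 2: the instance.** Let $\lambda$ be the mean of the first $k/2$ bits, and let $y$ be the remaining bits. Put

$$
h_k=\tfrac14\min\{1,Sk^{-1/p}\},
$$

and choose a rational $h\in[h_k/2,h_k]$. Let $J$ select a uniform constraint and a uniform ordered pair of distinct positions in it. If their literals have values $u,u'$, set $\psi_J(y)=h(1+u-u')/2$.

As functions of $d$, the gradient of $\lambda$ has $\ell_q$ norm $2^{1/p}$, and that of $\psi_J$ has norm at most $hk^{1/p}\le S/4$. So the logits (1) satisfy the conditions of Proposition 1.

In a violated constraint, all six pairs have $\psi_J=h/2$. In a satisfied constraint, the values $0$, $h/2$, and $h$ each occur twice. Therefore $G(y)=G_1-\zeta\varphi(y)$, where

$$
G_1=\frac{g(0)+g(h/2)+g(h)}3,\qquad \zeta=\frac{g(0)-2g(h/2)+g(h)}3\ge\frac{h^2}{192}.
$$

Choose $g_*\in[G_1-\zeta\eta_0/16,\,G_1-\zeta\eta_0/32]$ so that the thresholds are rationals with $O(\log k)$ bits.

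Suppose the formula is satisfiable. Starting from an assignment with $\varphi=0$, each $\psi_j$ can be maximized by changing one copy. This keeps $G\ge g_*$. Proposition 2 then gives

$$
\mathcal V(T)+4\mathcal R(T)\ge\frac\zeta4\sum_t\Big(\mathbb E\,\varphi(y_t)-\frac{\eta_0}{16}\Big). \tag{3}
$$

**Step 3: deciding the gap problem.** Set $T=2^{\lfloor\delta_0N/(2b)\rfloor}$. For large $N$ we have $k,|\mathcal X|=O(b\log T)$. Hence $\zeta\eta_0/64\ge c\min\{1,S^2(b\log T)^{-2/p}\}$, for some $c$ depending only on $\eta_0,\delta_0,C_0$.

Suppose the theorem's conclusion fails for all large $T$. For every large satisfiable formula, (3) then bounds the average of $\mathbb E\,\varphi(y_t)$ by $\eta_0/8$. By Markov's inequality, some round has $\varphi(y_t)<\eta_0/2$ with probability at least $3/4$. This never happens in the unsatisfiable case. The simulation takes time $2^{\delta_0N/2}\mathrm{poly}(N)$, contradicting Gap-ETH. ∎

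### A.3. Convex Oracle Model

*Proof of Theorem 3.* Let $k\ge5$ and $h=h_k$ as above. We show that some instance has $\mathcal V+4\mathcal R\ge\delta T/8$ whenever $\delta\in(0,\frac12]$ satisfies

$$
8k(Q+1)\le\delta\Big(\frac{h^2}{10^4\delta}\Big)^{(k-2)/2}. \tag{4}
$$

Identify $(\lambda,y)\in[0,1]\times[0,1]^{k-1}$ with $d=\frac12(\lambda,k^{-1/p}y)\in\mathbb B_p$. Let $J$ be uniform on $\{1,\dots,k-1\}$, and let $\psi_j(y)=hy_j$. The logits (1) have gradient norms at most $\max\{4,2+S/2\}\le S$. Since $g''\ge1/16$ on $[0,h]$,

$$
G\Big(\frac{v+v'}2\Big)\le\frac{G(v)+G(v')}2-\frac{h^2\|v-v'\|_2^2}{128(k-1)}. \tag{5}
$$

**Step 1: candidates.** Take a maximal subset of $\{1\}\times[0,1]^{k-2}$ with pairwise squared distances at least $256(k-1)\delta/h^2$. A ball of radius $R$ in $\mathbb R^j$ has volume at most $(2\pi eR^2/j)^{j/2}$. By maximality, the subset has at least $(h^2/(10^4\delta))^{(k-2)/2}$ points.

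The range of $G$ has length at most $1/16$, so at most $1/\delta$ intervals of length $\delta$ cover it. By (4), there are a number $g_0$ and a set $\mathcal N$ of at least $8k(Q+1)$ of these points with $G\in[g_0+\delta,g_0+2\delta]$. By (5), the midpoint of any two distinct points of $\mathcal N$ lies in the convex set

$$
\mathcal Y_0=\{y\in[0,1]^{k-1}:G(y)\le g_0\}.
$$

This set contains $0$, since $G$ is increasing. It is also invariant under cyclic shifts of the coordinates.

**Step 2: instances.** For $v\in\mathcal N$, let $v^{(j)}$ be the cyclic shift that moves its first coordinate to position $j$. Define

$$
\mathcal D_0=[0,1]\times\mathcal Y_0,\qquad
\mathcal D_v=[0,1]\times\operatorname{conv}\big(\mathcal Y_0\cup\{v^{(1)},\dots,v^{(k-1)}\}\big).
$$

The point $v^{(j)}$ maximizes $\psi_j$, so Proposition 2 applies to $\mathcal D_v$ with $g_*=g_0+\delta$. Let $\nu$ be the point mass at $0$. Only the decision set depends on $v$.

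**Step 3: each query exposes few candidates.** We claim that a convex set $C$ disjoint from $\mathcal D_0$ meets $\mathcal D_v$ for at most $2k$ values of $v$.

By Lemma 1, there is a convex set $C'\supseteq C$ whose complement is convex and contains $\mathcal D_0$. The set $\mathcal D_v$ is the convex hull of $\mathcal D_0$ and the points $(\lambda,v^{(j)})$ with $\lambda\in\{0,1\}$. If $C$ meets $\mathcal D_v$, one of these points must therefore lie in $C'$. For fixed $(\lambda,j)$, this happens for at most one $v$, since the midpoint of two such points would lie in $C'\cap\mathcal D_0$. This proves the claim.

**Step 4: coupling.** Fix an oracle for $\mathcal D_0$. Let the oracle for $\mathcal D_v$ return the same answer whenever that answer is valid.

Run the learner on $\mathcal D_0$, stopping if it attempts more than $Q$ calls or plays outside $\mathcal D_0$. To each answered query $F$, associate the convex set $\{F<\min_{\mathcal D_0}F\}$. To a play outside $\mathcal D_0$, associate the singleton containing it. These are at most $Q+1$ convex sets, each disjoint from $\mathcal D_0$.

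Choose $v\in\mathcal N$ uniformly and independently. By Step 3, with probability at least $3/4$, none of these sets meets $\mathcal D_v$. On this event, the run on $\mathcal D_v$ with the same randomness agrees with the run on $\mathcal D_0$. It cannot stop early, since either reason for stopping would be illegal on $\mathcal D_v$. Thus every play lies in $\mathcal D_0$, and $g_*-G(y_t)\ge\delta$.

In all cases, convexity of $G$ gives $g_*-G(y_t)\ge-\delta$. Averaging (2) over $v$ shows that some $v$ has $\mathcal V+4\mathcal R\ge\frac T4(\frac34\delta-\frac14\delta)=\delta T/8$.

**Step 5: parameters.** For part 1, take $k=\lceil2\ln Q\rceil+40$ and $\delta=h^2/(10^4e^2)$. Since $h^2\ge1/k$, condition (4) follows from $8\cdot10^4e^4k^2(Q+1)\le e^k$. This holds because $e^k\ge e^{20}Qe^{k/2}$ and $e^{k/2}\ge k^2$.

For part 2, note that $h^2\ge1/(16k)$. The right side of (4) is thus at least $\delta^{-(k-4)/2}$ times a constant depending on $k$. Take $\delta$ to be a small multiple of $Q^{-2/(k-4)}$. ∎

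## B. Proof for Section 4

### B.1. Planning Guarantee

*Proof of Proposition 3.* Let $\bar\rho=\frac14\sum_{i=0}^3\rho_{a,i}$, and restrict to its support. The vectors $u_x=\Phi_x^\top\hat\theta/S$ satisfy $\|u_x\|_q\le1$. Let $U$ have rows $\sqrt{\bar\rho(x)}\,u_x^\top$. Then $\hat\Delta_i(d)=F_i(Ud)$, where

$$
F_i(z)=\sum_x(\rho_{a,i}-\rho_{a,i-1})(x)\,\sigma\Big(\phi_x^\top\hat\theta+Sz_x/\sqrt{\bar\rho(x)}\Big).
$$

The Hessian of $F_i$ is diagonal, with entries at most $2S^2/5$ in absolute value. Hence

$$
|F_i(z)-F_i(z^\circ)-\nabla F_i(z^\circ)^\top(z-z^\circ)|\le\tfrac15S^2\|z-z^\circ\|_2^2. \tag{6}
$$

**Step 1: an ellipsoid.** We show that $U\mathbb B_p$ lies in a centered ellipsoid with semi-axes $s_j\le2j^{-1/p}$. The argument is a standard change of density followed by truncation.

Put $v_{xl}=|u_{xl}|^q$ and $\omega_l=\sum_x\bar\rho(x)v_{xl}$, so that $\sum_l\omega_l\le1$. Discard the zero columns of $U$, and set $\widetilde U_{xl}=U_{xl}\,\omega_l^{1/p-1/2}$. For $d\in\mathbb B_p$, we have $Ud=\widetilde Uy$ with $y_l=\omega_l^{1/2-1/p}d_l$. Hölder's inequality gives $\|y\|_2\le1$. It remains to bound the singular values $s_j$ of $\widetilde U$.

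The nonnegative matrix $K_{xl}=\sqrt{\bar\rho(x)}\,v_{xl}/\sqrt{\omega_l}$ has operator norm at most $1$. Indeed, Cauchy–Schwarz and $\sum_lv_{xl}\le1$ give

$$
\|Ky\|_2^2\le\sum_x\bar\rho(x)\sum_l v_{xl}\,y_l^2/\omega_l=\|y\|_2^2.
$$

The nonzero entries of $\widetilde U$ satisfy

$$
|\widetilde U_{xl}|=K_{xl}\,(\omega_l/v_{xl})^{1/p}=\sqrt{\bar\rho(x)v_{xl}}\;(v_{xl}/\omega_l)^{1/2-1/p}.
$$

For $p=\infty$, this gives $s_1\le1$. For $p<\infty$, split the entries according to whether $v_{xl}/\omega_l\ge j$. Those that satisfy the inequality form a matrix of operator norm at most $j^{-1/p}$. The others form a matrix of squared Frobenius norm at most $j^{1-2/p}$, whose $j$th singular value is therefore at most $j^{-1/p}$. Weyl's inequality gives $s_j\le2j^{-1/p}$.

**Step 2: cells.** Let $\tau=\sqrt\varepsilon/S$, and let $r$ be the number of semi-axes exceeding $\tau$. Then $r\le\min\{k,H\}$. Express $z=Ud$ in the axes of the ellipsoid. Round its first $r$ coordinates toward zero to multiples of $\tau/\sqrt r$, and set the others to zero. Call the result a *center*. If $r=0$, the only center is $0$.

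Centers correspond to vectors $\iota\in\mathbb Z^r$ with $\sum_j\iota_j^2\tau^2/s_j^2\le r$. Depth-first search lists all such vectors. Their number is at most

$$
e^r\prod_{j\le r}\sum_{l\in\mathbb Z}e^{-l^2\tau^2/s_j^2}\le e^r\prod_{j\le r}\Big(1+\frac{\sqrt\pi s_j}\tau\Big)\le\prod_{j\le r}\frac{3es_j}\tau .
$$

Since $s_j\le2$, this is at most $(300S^2/\varepsilon)^{r/2}$. For $p<\infty$, we have $s_j/\tau\le(H/j)^{1/p}$, so it is also at most $(3e)^H(H^r/r!)^{1/p}\le e^{3H}$.

The *cell* of a center $z^\circ$ consists of all $d$ for which each of the first $r$ coordinates of $Ud$ is within $\tau/\sqrt r$ of that of $z^\circ$. Cells are polyhedra and cover $\mathbb B_p$. For $d\in\mathbb B_p$, the remaining coordinates of $Ud$ have norm at most $\tau$. Every such $d$ in the cell therefore satisfies

$$
\|Ud-z^\circ\|_2^2\le2\tau^2. \tag{7}
$$

**Step 3: labels.** On a cell, define the affine functions $\Lambda_i(d)=F_i(z^\circ)+\nabla F_i(z^\circ)^\top(Ud-z^\circ)$. By (6) and (7), $|\hat\Delta_i-\Lambda_i|\le2\varepsilon/5$ on the part of the cell in $\mathbb B_p$.

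Cover $[-1-\varepsilon/2,1+\varepsilon/2]$ by at most $4/\varepsilon$ closed intervals of length $\varepsilon$. Split each cell according to the intervals containing $\Lambda_1,\Lambda_2,\Lambda_3$. Let $e_{s,i}$ be the absolute value of the midpoint of the $i$th interval. The error is at most $2\varepsilon/5+\varepsilon/2\le\varepsilon$, and there are at most $L$ pieces. ∎

*Proof of Proposition 4.* **Oracle model.** For each piece that meets $\mathcal D$, use $2n$ calls to find a maximizer $d_s$ of $\Psi$ on $P_s\cap\mathcal D$. The same calls detect the pieces that miss $\mathcal D$. Solve the linear program

$$
\max_{\pi\text{ a probability vector}}\ \sum_s\pi_s\,\sigma(\Psi(d_s))\quad\text{subject to}\quad\sum_s\pi_se_{s,i}\le c_i'+\varepsilon\quad(i=1,2,3). \tag{8}
$$

Given $\pi'\in\Pi'$, assign each decision to the first piece containing it. The resulting weights are feasible in (8), and their value is at least $\mathbb E_{\pi'}\sigma(\Psi)$. Playing $d_s$ with probability $\pi_s$ thus gives the first claim. It also gives $\mathbb E|\hat\Delta_i|\le c_i'+2\varepsilon$.

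**Hypercube model.** If $k\le\lceil H\rceil$, enumerate $\mathcal D$ and optimize over $\Pi'$ directly. Assume now that $k>\lceil H\rceil$.

The definition of $F_i$ gives $\|\nabla\Lambda_i\|_q\le S/2$. In each piece, select for each $i$ the $\lceil H\rceil$ coordinates of $\nabla\Lambda_i$ that are largest in absolute value. Refine the piece by fixing the selected bits in all possible ways. The resulting $2^{O(H)}$ pieces cover $\mathcal D$. Moving one unselected coordinate within $[0,k^{-1/p}]$ changes $\Lambda_i$ by at most

$$
\tfrac S2H^{-1/q}k^{-1/p}\le S/(2H). \tag{9}
$$

Use linear programming to maximize $\Psi$ on each nonempty intersection of a piece with the solid cube. Call the maximizer $d_s$, solve (8), and sample $s\sim\pi$. It remains to round $d_s$. Let $\Psi^s\le\Psi$ be one of the $2n$ affine functions that equals $\Psi$ at $d_s$.

While at least five coordinates are fractional, choose five of them. Take a nonzero direction supported on them along which $\Psi^s,\Lambda_1,\Lambda_2,\Lambda_3$ are constant. Move to an endpoint of the segment of the cube in that direction, with probabilities that make the step have mean zero. Each step makes another coordinate integral. Let $d'$ be the point reached. Round its at most four fractional coordinates so that $\Psi^s$ does not decrease, obtaining $\tilde d\in\mathcal D$.

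By construction, $\Psi(\tilde d)\ge\Psi(d_s)$, which gives the first claim. By (9) and $H\ge4S^2/\varepsilon$, we also have $|\Lambda_i(\tilde d)-\Lambda_i(d_s)|\le\varepsilon/8$.

The columns $U_l$ of $U$ satisfy $\sum_l\|U_l\|_2^2\le1$, because $q\le2$. A vector $v$ with at most five nonzero entries has $\|Uv\|_2^2\le5\sum_l\|U_l\|_2^2v_l^2$. Orthogonality of martingale increments therefore gives

$$
\mathbb E\|U(d'-d_s)\|_2^2\le5\sum_l\|U_l\|_2^2\operatorname{Var}(d_l')\le\tfrac54k^{-2/p}.
$$

The last rounding step satisfies $\|U(\tilde d-d')\|_2\le2k^{-1/p}$. Now $k^{-1/p}\le\tau/2$, so (7) and Minkowski's inequality yield

$$
\mathbb E\|U\tilde d-z^\circ\|_2^2\le\big(\sqrt2+\tfrac{\sqrt5}4+1\big)^2\tau^2\le9\tau^2 .
$$

By (6), conditionally on $s$,

$$
\mathbb E|\hat\Delta_i(\tilde d)|\le e_{s,i}+\tfrac\varepsilon2+\tfrac\varepsilon8+\tfrac{9\varepsilon}5\le e_{s,i}+3\varepsilon .
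$$

Averaging over $s$ and using (8) gives the second claim. ∎

### B.2. Regret and Constraint Violations Guarantees

*Proof of Theorem 4.* For $t>T_0$, let $\mathcal E_t$ be the event that the bound of Lemma 2 holds at times $T_0+1$ and $t$, and that $\Sigma_{T_0+1}\succeq\frac12\gamma T_0I_n$. This event is determined before round $t$. By Lemmas 2 and 3, it fails with probability at most $2/T$. Exploration and failures therefore contribute at most $T_0+2$ to either bound.

On $\mathcal E_t$, every decision satisfies

$$
|\Delta^{(i)}_a(d;\hat\theta)-\Delta^{(i)}_a(d)|\le\tfrac12\|\hat\theta-\theta_*\|_2\le\xi .
$$

Every fair policy thus belongs to $\Pi'$. Proposition 4 gives $\mathbb E_{\pi_t}|\Delta_{A_t}^{(i)}|\le c_i+2\xi+4\varepsilon$, which proves the violation bound.

For the regret, write $f=f(X_t,d)$. On $\mathcal E_t$ we have $\|\Sigma_t^{1/2}(\hat\theta_t-\theta_*)\|_1\le\sqrt n\beta$, and so

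$$
0\le\Psi_t(d)-f^\top\theta_*\le2\sqrt n\,\beta\,\|f\|_{\Sigma_t^{-1}}.
$$

For any fair policy $\pi^*$, Proposition 4 now gives

$$
\mathbb E_{\pi^*}\mu\le\mathbb E_{\pi^*}\sigma(\Psi_t)\le\mathbb E_{\pi_t}\sigma(\Psi_t)\le\mathbb E_{\pi_t}\Big[\mu+\tfrac12\sqrt n\,\beta\,\|f\|_{\Sigma_t^{-1}}\Big].
$$

Sum over $t$, then apply Cauchy–Schwarz and Lemma 4. ∎

*Proof of Corollary 1.* For part 1, take $T_0=\lceil\sqrt T\rceil$ and $\varepsilon=4S^2(c'b\log T)^{-2/p}$, with $c'>0$ a small absolute constant. Then $\varepsilon\le1$ for large $T$, and $H=c'b\log T$. By Proposition 4, the total cost fits the budget. All violation terms other than $4\varepsilon T$ are $\widetilde O(T^{3/4})$.

For part 2, take $T_0=\lceil T^{2/3}\rceil$ and $\varepsilon=T^{-1/3}$. The number of calls is at most $2nTL=O(T^{k/6+2})$. ∎

## C. Technical Lemmas

**Lemma 1 (Kakutani–Stone Separation).** Two disjoint convex subsets of $\mathbb R^k$ are contained in complementary convex sets.

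*Proof.* The claim is trivial if a set is empty or $k=0$. Otherwise, weakly separate the sets by a hyperplane, and assign each open half-space to its side. Partition the hyperplane by induction. The union of an open half-space and a convex subset of its boundary is convex. ∎

**Lemma 2 (Zhang et al., 2025, Theorem 1).** Suppose $\|f\|_2\le1$ and $\|\theta_*\|_2\le S$. There is an estimator $\hat\theta_t$ of norm at most $S$, computed from the rounds before $t$ with $\mathrm{poly}(n)$ operations per round, with the following property. For a known $\beta=O(S^2\sqrt{\kappa n\log T})$, with probability at least $1-1/T$,

$$
\|\hat\theta_t-\theta_*\|_{\Sigma_t}\le\beta\qquad\text{for all }t\le T.
$$

The cited theorem is restated as Proposition 5 of Chen et al. (2026). This form follows because its cumulative Hessian dominates $\Sigma_t/\kappa$.

**Lemma 3 (Matrix Chernoff; Tropp, 2015, Theorem 5.1.1).** Let $f_1,\dots,f_{T_0}\in\mathbb R^n$ be i.i.d., with $\|f_t\|_2\le1$ and $\mathbb E f_tf_t^\top\succeq\gamma I_n$. Then $\lambda_{\min}(\sum_tf_tf_t^\top)\ge\gamma T_0/2$ with probability at least $1-ne^{-\gamma T_0/8}$.

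**Lemma 4 (Elliptical Potential; Abbasi-Yadkori et al., 2011, Lemma 11).** If $\|f_t\|_2\le1$ for all $t$, then $\sum_{t\le T}\|f_t\|^2_{\Sigma_t^{-1}}\le2n\log(1+T)$.
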